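# Near-Tight Bounds for Property-Directed Synthesis of Read-Once Sketches, via an Upper Bound Theorem for Products of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution-guided inductive synthesis (DIGITS) meets a probabilistic specification by calling a conventional synthesizer on labelings of $m$ sampled inputs. Its property-directed version, $\tau$-DIGITS, skips labelings that differ from a reference program on more than $\tau m$ samples. Drews, Albarghouthi and D'Antoni left open how many calls remain. We answer this question for *read-once* sketches, in which a fixed number $h$ of real holes is divided into blocks and an execution uses each block in at most one linear test. Decision trees, polytopes and threshold networks have this form.
(*i*) For $\tau\ge 1/m$, the number of calls is $O(m^{h+1}\tau^{\lceil h/2\rceil}\log^{\lfloor h/2\rfloor}(2/\tau))$ on every sample. This is tight in the worst case up to the logarithmic factor, and two tests per hole can eliminate the saving.
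(*ii*) The bound comes from a geometric theorem. In a fixed product of spaces of total dimension $h$, a union of $n$ products of halfspaces in general position has $O((n\log n)^{\lfloor h/2\rfloor})$ vertices.
(*iii*) The same theorem gives a synthesizer for a fixed read-once sketch that uses $O(m^{2}(m\log m)^{\lfloor h/2\rfloor})$ arithmetic operations.

## 1 Introduction

A synthesized program often has to behave well on a population of inputs. A classifier may have to treat two groups alike, or a controller may have to be safe with high probability. Frequently a program that almost meets the requirement is already available, and the task is to change its behavior as little as possible. It is natural to expect that a small repair is easier to find than a large one.

DIGITS [1] provides a setting in which this expectation can be tested. It samples $m$ inputs, synthesizes a program for every realizable labeling of them, and passes the programs to a probabilistic verifier. Drews, Albarghouthi and D'Antoni [9] proved that this takes $O(m^{d+1})$ synthesizer calls when the programs have VC dimension $d$. They also introduced $\tau$-DIGITS, which visits only labelings within Hamming distance $\tau m$ of the original program. They bounded its failure probability and observed that it is faster in experiments. They left the dependence of the number of calls on $\tau$ as an open combinatorial question [9, Section 4.2].

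VC dimension alone guarantees no saving (Proposition 1). We show that a saving is guaranteed when the sketch does not reuse its holes. The obstacle is that the hole values consistent with a set of examples form a nonconvex set, often with many components. The classical way to count nearby labelings, for a single halfspace, rests on convexity through the Upper Bound Theorem for polytopes [8, 14]. We prove that the exponent of that theorem survives for any read-once combination of linear tests.

With the number $h$ of holes fixed, our contributions are as follows.

- We determine the worst-case number of calls of $\tau$-DIGITS on read-once sketches, up to a power of $\log(2/\tau)$. If a robust repair of error $O(\varepsilon)$ exists, then accuracy $\varepsilon$ costs $\tilde O(\varepsilon^{-\lfloor h/2\rfloor-1})$ calls, where DIGITS can need $\Omega(\varepsilon^{-h-1})$ (Section 3).
- We prove that a generic union of $n$ products of halfspaces has $\tilde O(n^{\lfloor h/2\rfloor})$ vertices. Up to logarithms, this is a common generalization of known bounds for convex polytopes, unions of orthants, zones of flats, and sums of squares of cell complexities (Section 4).
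- We show how to fit a read-once sketch to $m$ examples with $\tilde O(m^{\lfloor h/2\rfloor+2})$ arithmetic operations, although it can realize $\Theta(m^h)$ labelings. This applies to Boolean functions of a fixed number of halfspaces in fixed dimension (Section 5).

## 2 An Overview of $\tau$-DIGITS

This section fixes the program model and recalls the search procedure of [9].

### 2.1 Probabilistic Synthesis Problem

**Program Model.** A *sketch* is a loop-free program with Boolean output in which $h$ real constants have been replaced by holes. A valuation $a\in\mathbb R^h$ gives a program $P_a$. We expand compound conditions into nested branches.

**Definition 1 (Read-Once Sketch).** A sketch is *read-once* with block sizes $h_1,\dots,h_q$ if its $h=\sum_j h_j$ holes are partitioned into blocks of these sizes so that:

1. holes occur only in branch conditions;
2. a condition containing holes is a strict or weak inequality that is affine in the holes of one block, with hole-free expressions as coefficients;
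3. no execution evaluates more than one condition containing holes of a given block.

The coefficients may depend on the input and on the outcomes of earlier branches. A block may appear in different conditions on different paths.

*Example 1.* A decision tree whose thresholds are holes is read-once with blocks of size one, as is an axis-aligned box. A linear classifier has a single block. An oblique decision tree has one block per node, and an intersection of halfspaces has one per halfspace. A feedforward network of threshold gates has one block per gate. The thermostat of [9] is not read-once, since every iteration consults the same holes.

**Synthesis Problem.** We are given an input distribution $\mathbb D$, a probabilistic postcondition, and a reference program $\hat P$ from the sketch. A program is *correct* if it satisfies the postcondition. The distance between two programs is the probability that they disagree on $x\sim\mathbb D$. The *error* of a program is its distance from $\hat P$. A program is *$\alpha$-robust* if every program of the sketch at distance less than $\alpha$ from it is correct. The goal is a correct program whose error exceeds that of a best $\alpha$-robust program by at most $\varepsilon$.

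The synthesizer $\mathcal O_{\rm syn}$ takes input–output examples and returns some consistent program, or $\bot$ if none exists. Exact oracles $\mathcal O_{\rm ver}$ and $\mathcal O_{\rm err}$ check correctness and measure error.

**Notation.** Constants in $O$ and $\Omega$ depend only on the block sizes, except that running times also depend on the length of the sketch. The notation $\tilde O$ hides logarithmic factors. Put

$$b=\lfloor h/2\rfloor,\qquad s=\sum_j\lfloor h_j/2\rfloor\le b,$$

$$F(t)=(t+3)^b\ln^s(t+3),\qquad \Lambda(n,r)=(r+1)^h\,F\!\left(\frac n{r+1}\right).$$

Thus $\Lambda(n,0)=F(n)$, and for $1\le r\le n$,

$$\Lambda(n,r)=\Theta\big(n^{\lfloor h/2\rfloor}\,r^{\lceil h/2\rceil}\log^s(2n/r)\big).$$

### 2.2 The Thresholded Search

Let $x_1,\dots,x_m$ be the samples. A string $\sigma\in\{0,1\}^\ell$ is *realizable* if it lists the outputs of some program on $x_1,\dots,x_\ell$. Its *distance* is the number of positions at which it differs from the outputs of $\hat P$.

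The search builds a trie of strings and stores a program at each realizable node, starting with $\hat P$ at the root. One child of such a node inherits its program. The other child requires a synthesis query. Unrealizable nodes are not expanded. While working at depth $m$, $\tau$-DIGITS explores only nodes of distance at most $\tau m$. DIGITS is the case $\tau=1$.

Let $Q(m,\tau)$ be the number of queries made by the time depth $m$ is complete. Let $L_\ell(r)$ be the number of realizable strings of length $\ell$ and distance at most $r$.

**Lemma 1.** *For $r=\lfloor\tau m\rfloor$,*
$$\sum_{\ell<m}L_\ell(r-1)\le Q(m,\tau)\le\sum_{\ell<m}L_\ell(r).$$

*Proof.* Being realizable and having distance at most $r$ both pass to prefixes. So the explored realizable nodes are exactly the strings of length at most $m$ with these two properties. Each one of length less than $m$ causes at most one query. It causes exactly one if its distance is at most $r-1$. ∎

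## 3 The Efficiency of Property-Directed Search

We first translate the question into geometry and state the resulting bounds. We then show that they are nearly tight.

### 3.1 Upper Bound on the Number of Synthesis Queries

A *product of halfspaces* in $\mathbb R^{h_1}\times\dots\times\mathbb R^{h_q}$ is a set $K_1\times\dots\times K_q$ in which each $K_j$ is an open halfspace, a closed halfspace, or all of $\mathbb R^{h_j}$.

**Lemma 2.** *For a read-once sketch, an input $x$ and a bit $y$, the set $\{a:P_a(x)\ne y\}$ is a disjoint union of at most $2^q$ products of halfspaces.*

*Proof.* Once $x$ is fixed, the conditions that contain holes form a binary decision tree of depth at most $q$. Along a path, their coefficients are fixed numbers and each block is tested at most once. The valuations that follow the path therefore form a product of halfspaces or the empty set. Take the paths with output different from $y$. ∎

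The following theorem is proved in Section 4. It needs no general position assumption.

**Theorem 1 (Local Growth).** *Given $n$ products of halfspaces in $\mathbb R^{h_1}\times\dots\times\mathbb R^{h_q}$, let $Z(a)$ be the set of indices of those that contain $a$. For every integer $r\ge0$, there are $O(\Lambda(n,r))$ distinct sets $Z(a)$ of size at most $r$.*

**Theorem 2 (Query Bound).** *For a read-once sketch and any $m$ inputs, $O(\Lambda(m,r))$ realizable strings lie within Hamming distance $r$ of any given string in $\{0,1\}^m$. Consequently, for every sample, reference program and synthesizer, and for $1/m\le\tau\le1$,*
$$Q(m,\tau)=O\big(m^{h+1}\,\tau^{\lceil h/2\rceil}\log^s(2/\tau)\big).$$

*Proof.* Apply Lemma 2 to each input and its given bit. This produces at most $2^qm$ products. The set $Z(a)$ determines the outputs of $P_a$ on the inputs, and $|Z(a)|$ is their Hamming distance from the given string. Theorem 1 gives the first claim. Lemma 1 then gives $Q(m,\tau)=O(m\Lambda(m,\lfloor\tau m\rfloor))$. ∎

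*Example 2.* For a decision tree with $h$ threshold holes, $s=0$ and the bound is $O(m^{h+1}\tau^{\lceil h/2\rceil})$. For the three-dimensional boxes in the experiments of [9], it is $O(m^7\tau^3)$, whatever the input distribution.

The theorem also covers the adaptive threshold of [9]. If that threshold is at most $\tau$ from depth $m_0$ onward, every explored node has distance at most $r=\max(m_0,\lfloor\tau m\rfloor)$. The number of queries is then $O(m\Lambda(m,r))$.

One can avoid the initial unpruned phase by raising the threshold from below. This needs no knowledge of the optimal error.

**Corollary 1.** *Let $P^*$ be an $\alpha$-robust program of error $\kappa$ in a read-once sketch. Let $0<\varepsilon,\delta<1/2$ with $\varepsilon<\alpha$. There is an algorithm, not given $\kappa$, that with probability at least $1-2\delta$ returns a correct program of error at most $\kappa+\varepsilon$ after*
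$$O\Big(\varepsilon^{-(h+1)}(\kappa+\varepsilon)^{\lceil h/2\rceil}\log^{h+1+s}\tfrac1{\varepsilon\delta}\Big)$$
*synthesis queries.*

*Proof.* Theorem 2 with $r=m$ shows that the VC dimension $d$ satisfies $2^d=O((d+1)^h)$, so $d=O(1)$. Draw $m=\Theta(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ samples, with a sufficiently large constant. By the $\varepsilon$-net theorem [6], with probability at least $1-\delta$ every program that agrees with $P^*$ on the samples is within $\varepsilon$ of $P^*$. By the Chernoff bound, the string of $P^*$ has distance at most $2(\kappa+\varepsilon)m$ except with probability $e^{-\varepsilon m/3}\le\delta$. Assume both events.

Run $\tau$-DIGITS to depth $m$ with $\tau=2\varepsilon,4\varepsilon,\dots$, capped at $1$, keeping the samples and the trie between rounds. Stop after a round if $\tau=1$ or if some correct program found has error at most $\tau/2$. Return the best correct program.

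A round with $\tau\ge\min(1,2(\kappa+\varepsilon))$ explores the string of $P^*$. It finds a correct program of error at most $\kappa+\varepsilon$ and stops. If an earlier round stops, its answer has error at most $\tau/2<\kappa+\varepsilon$. The final threshold lies between $2\varepsilon$ and $4(\kappa+\varepsilon)$. All explored nodes respect that threshold, so the count in Theorem 2 applies. ∎

### 3.2 Tightness

For given block sizes, define the *parity sketch* as follows. Its input is $x\in(0,1)$, supplied together with its powers. Block $j$ tests
$$x^{h_j}+a_{j,1}x^{h_j-1}+\dots+a_{j,h_j}<0,$$
and the output is the parity of the number of successful tests. The reference program has all roots at $-1$ and always returns $0$.

Any $h$ real numbers can be made the roots of these polynomials. Away from the roots, the output is then $1$ exactly when an odd number of roots exceed $x$. Up to endpoints, the sketch thus expresses any union of $b$ disjoint intervals, together with a further disjoint interval $(0,v)$ when $h$ is odd.

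**Theorem 3.** *For all block sizes, the parity sketch has the following properties.*

*(a) On any $m\ge4h$ distinct samples, and for $(h+1)/m\le\tau\le1$, we have $Q(m,\tau)=\Omega(m^{h+1}\tau^{\lceil h/2\rceil})$.*

*(b) Let $\mathbb D$ be uniform and let $8h\varepsilon\le\kappa\le1$. Consider a randomized algorithm that accesses the postcondition only through $\mathcal O_{\rm ver}$, and that verifies or returns only $\hat P$ and programs obtained from $\mathcal O_{\rm syn}$. Suppose that it makes at most $Q$ synthesis queries, and that it finds a correct program with probability at least $1/2$ whenever a $2\varepsilon$-robust program of error at most $\kappa$ exists. Then $Q+1=\Omega(\varepsilon^{-h}\kappa^{\lceil h/2\rceil})$.*

*Proof.* Consider $\ell\ge2h$ items in a row and an integer $r$ with $h\le r\le2\ell$. Put $g=\lfloor\ell/h\rfloor$ and $w=\min(\lfloor r/h\rfloor,\lfloor g/2\rfloor)$, so that $w=\Omega(r)$. Form $h-b$ consecutive groups of $g$ items at the start of the row. If $h$ is odd, choose an initial run of length between $1$ and $w$ in the first group. In each of the $b$ remaining groups, choose a run of length between $1$ and $w$ that starts among its first $\lfloor g/2\rfloor$ items. This gives
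$$\lfloor g/2\rfloor^b\,w^{h-b}=\Omega(\ell^b r^{h-b})\tag{1}$$
distinct sets, each of size at most $r$.

For (a), let the items be the first $\ell$ samples in increasing order, where $m/2\le\ell<m$. Take $r=\lfloor\tau m\rfloor-1$. All the sets counted in (1) are realizable, and Lemma 1 gives the bound.

For (b), let the items be $\ell=\lfloor1/(4\varepsilon)\rfloor$ consecutive intervals of length $4\varepsilon$ starting at $0$. Take $r=\lfloor\kappa/(4\varepsilon)\rfloor$. We obtain $M=\Omega(\varepsilon^{-h}\kappa^{h-b})$ programs of error at most $\kappa$, at pairwise distance at least $4\varepsilon$. For each such program $P$, consider the postcondition that the output equals $P(x)$ with probability greater than $1-2\varepsilon$. The program $P$ is $2\varepsilon$-robust for it, and no program satisfies two of these postconditions.

Fix the synthesizer and the random bits, and follow the run in which the verifier always says no. At most $Q+1$ programs occur in it. For all but at most $Q+1$ of the postconditions, this is the actual run and it fails. Averaging over the random bits gives $(Q+1)/M\ge1/2$. ∎

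By (a), Theorem 2 is tight up to the factor $\log^s(2/\tau)$. It is tight up to a constant when all blocks have size one. By (b), Corollary 1 is within a factor $\tilde O(1/\varepsilon)$ of every algorithm of the kind described there, for constant $\delta$.

The read-once condition cannot be relaxed to two reads.

**Proposition 1.** *There is a sketch with $h$ holes and VC dimension $h$, testing each hole at most twice, with the following property. On any $m$ distinct samples from $(0,1)$, and whenever $\tau m\ge h+1$, $\tau$-DIGITS makes as many queries as DIGITS, and this number is at least $\binom m{h+1}$.*

*Proof.* Return $1$ if $a_j\le x$ and $x\le a_j$ for some $j$. Let $\hat P$ have every $a_j=-1$. The realizable strings are those with at most $h$ ones, so at depth $m$ no child of a realizable node is blocked. The number of queries is at least $\sum_{\ell<m}\binom\ell h=\binom m{h+1}$. ∎

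## 4 An Upper Bound Theorem for Products of Halfspaces

The complement of a union of products is convex in each block when the other blocks are held fixed. We use this to carry out McMullen's argument for polytopes [14] one block at a time. The argument then incurs errors, but only at vertices where a single product supplies two bounding hyperplanes. Such a vertex uses two dimensions for the price of one product, so induction bounds the number of these vertices by about $n\cdot n^{\lfloor(h-2)/2\rfloor}=n^b$.

### 4.1 Obstacles and Vertices

Let $V=V_1\times\dots\times V_q$, where $V_j$ is a real affine space of dimension $h_j$. For the induction we allow $h_j=0$.

An *obstacle* is a set $K=K_1\times\dots\times K_q$ in which each $K_j$ is an open halfspace or all of $V_j$. If $K_j$ is a halfspace, the hyperplane $\partial K_j$ is a *wall* of $K$ in block $j$. A finite family of obstacles is *generic* if, in each block $j$, any $t\le h_j$ walls meet in dimension $h_j-t$ and no $h_j+1$ walls have a common point. Walls of different obstacles count as different walls.

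**Definition 2 (Vertices).** Fix a generic family.

- An obstacle $K$ is *tight at $p$ in block $j$* if $p$ lies in the closure $\overline K$ and $p_j\in\partial K_j$.
- A point $p$ is a *vertex* if, for each $j$, exactly $h_j$ obstacles are tight at $p$ in block $j$.
- A vertex is *reflex* if some obstacle is tight at it in at least two blocks. Otherwise it is *convex*.
- The *level* of a point is the number of obstacles that contain it. Points of level zero are *free*.

By genericity, the only walls through a coordinate of a vertex are those of its tight obstacles. The free vertices are the vertices of the union of the obstacles.

*Example 3.* In $\mathbb R\times\mathbb R$, take the four obstacles that leave the square $[0,2]^2$ free, and add the quadrant $(-\infty,1)\times(-\infty,1)$. The free set is L-shaped. It has five convex vertices and one reflex vertex, at $(1,1)$.

**Theorem 4 (Upper Bound Theorem for Products).** *A generic family of $n$ obstacles has $O(\Lambda(n,r))$ vertices of level at most $r$. In particular, for $n\ge2$ it has $O(n^{\lfloor h/2\rfloor}\log^s n)$ free vertices.*

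We use two constructions.

**Frames.** Choose a simplex in each block of positive dimension. For each of its facets, take the obstacle whose factor in that block is the open outer halfspace and whose other factors are whole spaces. These $O(1)$ obstacles form a *frame*. A family is *bounded* if its free set is bounded, as it is whenever it contains a frame. To any generic family we can add a frame that preserves genericity and avoids a prescribed finite set of points.

**Restrictions.** Suppose $K$ has walls in all blocks of a set $B$. To *restrict* to these walls, replace $V_j$ by $\partial K_j$ for each $j\in B$. Delete $K$, intersect the other obstacles with the new space, and discard those that become empty. The result is generic and has total dimension $h-|B|$. In a block $j\in B$, the other walls cross $\partial K_j$ transversally if $h_j\ge2$ and miss it if $h_j=1$. Hence, at points of the new space, restriction changes neither membership in another obstacle nor its tightness.

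**Lemma 3.** *If $p$ is not a vertex, there is a vector $u\ne0$ with the following property. For all $a$ near $p$ and all small real $t$, the points $a$ and $a+tu$ lie in the same obstacles and have the same tight obstacles in each block.*

*Proof.* Some block $j$ has fewer than $h_j$ tight obstacles at $p$. Take $u$ supported in block $j$ and parallel to their walls in that block. An obstacle whose closure misses $p$ plays no role near $p$. For any other obstacle $K$, either $p_j$ lies in the open set $K_j$, or $u$ is parallel to $\partial K_j$. The other coordinates do not move. ∎

*Proof of Theorem 1 from Theorem 4.* Choose one witness $a$ for each set $Z(a)$. Replace each halfspace factor by an open halfspace that contains the same witness coordinates and has none on its boundary. Add a frame with the witnesses in the interior of its free set. Perturb the walls to make the family generic. The witnesses keep their sets.

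Fix one of these sets $Z$ with $|Z|\le r$. Let $G$ consist of the points that lie in exactly the obstacles of $Z$, and hence in no frame obstacle. It is bounded and nonempty. Let $p$ be the lexicographically least point of $\overline G$. If $p$ were not a vertex, Lemma 3 would put both $p+tu$ and $p-tu$ in $\overline G$ for small $t>0$. So $p$ is a vertex.

Obstacles are open, so any obstacle containing $p$ meets $G$ and belongs to $Z$. Thus $p$ has level at most $r$. Conversely, each member of $Z$ has $p$ in its closure, so it contains $p$ or is tight at $p$. At most $h$ obstacles are tight at $p$, so at most $2^h$ sets $Z$ lead to the same vertex. ∎

The sampling argument of Clarkson and Shor [8] reduces Theorem 4 to free vertices. Appendix A.1 gives the details.

**Lemma 4.** *Fix the block sizes. If every generic family of $n$ obstacles has $O(F(n))$ free vertices, then Theorem 4 holds for these block sizes.*

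### 4.2 Counting Vertices by Index

A *direction* is a tuple $c=(c_1,\dots,c_q)$ of affine functions $c_j:V_j\to\mathbb R$. For $h_j\ge1$, we require $c_j$ to be nonconstant on every line that is the intersection of $h_j-1$ walls of block $j$. When $h_j=1$, that line is $V_j$ itself.

Let $p$ be a convex vertex, and let $K$ be tight at $p$ in block $j$. The other $h_j-1$ walls through $p_j$ meet in a line. Call $K$ *descending* at $p$ if $c_j$ decreases as we move from $p_j$ along this line away from $K_j$.

**Definition 3 (Index).** The *index* of a convex vertex is the vector $i=(i_1,\dots,i_q)$, where $i_j$ is the number of descending obstacles tight in block $j$. Let $N_i(\mathcal K,c)$ be the number of free convex vertices of $\mathcal K$ with index $i$. Let $R(\mathcal K)$ be the number of its free reflex vertices.

We write $|i|=\sum_j i_j$ and let $e_j$ be the $j$th unit vector. Counts whose index has a negative entry are zero.

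We need one classical fact [14, 17]. Given a simple polytope and an affine function that is nonconstant on its edges, the number of vertices with exactly $k$ descending edges does not depend on the function. Indeed, each face has a unique highest vertex, and a vertex with $k$ descending edges is the highest vertex of $\binom kt$ faces of dimension $t$. The resulting triangular system determines these numbers from the face numbers.

**Lemma 5 (Change of Direction).** *If $\mathcal K$ is generic and bounded, then for any directions $c,c'$ and any index $i$,*
$$|N_i(\mathcal K,c)-N_i(\mathcal K,c')|\le q\,R(\mathcal K).$$

*Proof.* It suffices to show that changing one function $c_j$, with $h_j\ge1$, changes $N_i$ by at most $R(\mathcal K)$. Group the free convex vertices by their coordinates $y=(p_l)_{l\ne j}$ outside block $j$. Fix a nonempty group and define two disjoint sets of obstacles:

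- $A$ consists of those with $y_l\in K_l$ for all $l\ne j$;
- $T$ consists of those with a wall through some $y_l$, where $l\ne j$.

The group contains a convex vertex. So each $K\in T$ has $y_l\in\partial K_l$ for exactly one $l\ne j$, and $y_{l'}\in K_{l'}$ for all $l'\notin\{j,l\}$. Let
$$\Delta=\{z\in V_j:\ z\notin K_j\text{ for all }K\in A,\quad z\in\overline{K_j}\text{ for all }K\in T\}.$$
The first condition says that $(z,y)$ is free. The second says that the obstacles of $T$ remain tight in their blocks outside $j$. The set $\Delta$ is a nonempty bounded intersection of closed halfspaces in general position. It is therefore a simple polytope of dimension $h_j$.

Every vertex $z$ of $\Delta$ gives a free vertex $(z,y)$ of $\mathcal K$. This vertex is convex if all walls through $z$ come from $A$, and reflex otherwise. Conversely, every vertex in our group arises in this way, because the obstacles tight at it in block $j$ belong to $A$.

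Within the group, the index entries outside block $j$ are constant and do not depend on $c_j$. The $j$th entry is the number of descending edges of $\Delta$ at $z$. By the classical fact, changing $c_j$ alters the group's contribution to $N_i$ by at most the number of reflex vertices obtained from $\Delta$. Different groups give different reflex vertices, so we can sum over the groups. ∎

Negating $c_j$ replaces the $j$th index entry $i_j$ by $h_j-i_j$. Lemma 5 therefore gives an approximate Dehn–Sommerville relation:
$$N_i(\mathcal K,c)\le N_{i'}(\mathcal K,c)+qR(\mathcal K),\qquad\text{where }i'_j=\min(i_j,h_j-i_j).\tag{2}$$
Note that $|i'|\le s$.

### 4.3 The Effect of One Obstacle

Fix a generic family $\mathcal K$, a direction $c$, and an obstacle $K\in\mathcal K$ such that $\mathcal K\setminus\{K\}$ is bounded.

Let $B_j$ be the set of free convex vertices of $\mathcal K$ at which $K$ is tight in block $j$. The *reduced index* of such a vertex is its index with the contribution of $K$ omitted. Let $\beta_{j,i}(c)$ be the number of vertices in $B_j$ with reduced index $i$.

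Call a vertex of $\mathcal K$ *exceptional* if it is reflex, lies in $\overline K$, and lies in no obstacle other than $K$. Let $R_K$ be the number of exceptional vertices.

**Lemma 6 (Insertion).** *For every index $i$,*
$$N_i(\mathcal K,c)-N_i(\mathcal K\setminus\{K\},c)\le\sum_j\beta_{j,i-e_j}(c)+(q+1)^2R_K.$$

*Proof.* We examine the part of the free set that $K$ removes. For each block $j$ in which $K$ has a wall, let $E^j$ be the obstacle whose $j$th factor is $V_j\setminus\overline{K_j}$ and whose other factors are whole spaces. Let $\mathcal W$ be obtained from $\mathcal K$ by replacing $K$ with these obstacles $E^j$. It has the same walls as $\mathcal K$, so it is generic. It contains $\mathcal K\setminus\{K\}$, so it is bounded.

The free set of $\mathcal W$ consists of the points of $\overline K$ that lie in no other obstacle of $\mathcal K$. At such a point, $E^j$ is tight exactly when $K$ is tight in block $j$. Each free vertex of $\mathcal W$ is therefore one of the following:

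1. a free convex vertex of $\mathcal K\setminus\{K\}$ that lies in $K$;
2. a member of some $B_j$;
3. an exceptional vertex.

All vertices of the first two kinds are free convex vertices of $\mathcal W$. In particular, $R(\mathcal W)\le R_K$.

*Comparing the two sides.* The free convex vertices of $\mathcal K$ are the members of the sets $B_j$, together with the free convex vertices of $\mathcal K\setminus\{K\}$ that lie outside $K$. So each free convex vertex of $\mathcal K\setminus\{K\}$ is a free vertex of exactly one of $\mathcal K$ and $\mathcal W$, with the same index.

At a vertex of $B_j$, exactly one of $K$ and $E^j$ is descending. If its reduced index is $\rho$, its indices in $\mathcal K$ and $\mathcal W$ are $\rho$ and $\rho+e_j$ in some order. Hence
$$N_i(\mathcal K,c)+N_i(\mathcal W,c)\le N_i(\mathcal K\setminus\{K\},c)+\sum_j\big(\beta_{j,i}(c)+\beta_{j,i-e_j}(c)\big)+R_K.\tag{3}$$

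*Bounding the removed part from below.* For each wall of $K$, write $K_j=\{\varphi_j>0\}$ with $\varphi_j$ affine, and put $c'_j=c_j+\lambda\varphi_j$. Keep $c'_j=c_j$ in the other blocks. For large $\lambda$, the tuple $c'$ is a direction in which no $E^j$ is ever descending. In that direction, the index in $\mathcal W$ of a vertex of $B_j$ equals its reduced index. The sets $B_j$ are disjoint, so Lemma 5 gives
$$N_i(\mathcal W,c)\ge N_i(\mathcal W,c')-qR_K\ge\sum_j\beta_{j,i}(c')-qR_K.\tag{4}$$

*Returning to the original direction.* Let $\mathcal W^j$ be the restriction of $\mathcal W$ to the wall of $E^j$. It is generic and bounded, and both $c$ and $c'$ restrict to directions for it. Its free vertices are the free vertices of $\mathcal W$ on that wall. These are the members of $B_j$ and some exceptional vertices.

A member of $B_j$ is convex in $\mathcal W^j$, and its index there is its reduced index. Thus $R(\mathcal W^j)\le R_K$, and in either direction $0\le N_i(\mathcal W^j)-\beta_{j,i}\le R_K$. Applying Lemma 5 to $\mathcal W^j$ gives
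$$\beta_{j,i}(c')\ge\beta_{j,i}(c)-(q+1)R_K.\tag{5}$$
If $K$ has no wall in block $j$, then $B_j$ is empty and (5) is trivial.

By (4) and (5), $N_i(\mathcal W,c)\ge\sum_j\beta_{j,i}(c)-(q^2+2q)R_K$. Substituting this into (3) proves the lemma. ∎

### 4.4 Completing the Induction

*Proof of Theorem 4.* We use induction on $h$, with $q$ fixed. By Lemma 4 it suffices to count free vertices. If $h\le1$, there are at most two. Let $h\ge2$, and put
$$s'=\min(s,b-1),\qquad\Psi(t)=(t+3)^b\ln^{s'}(t+3).$$

*Reflex vertices.* Consider a generic family of $t$ obstacles and a reflex vertex of level at most one. Choose an obstacle $K$ that is tight at this vertex in at least two blocks, and let $B$ be the set of all blocks in which $K$ is tight. The point is a vertex, of the same level, of the restriction to the walls of $K$ in $B$.

That restriction has total dimension at most $h-2$. Its values of $b$ and $s$ are therefore at most $b-1$ and $s'$, respectively. There are at most $2^qt$ choices of $K$ and $B$. The induction hypothesis with $r=1$ gives
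$$\#\{\text{reflex vertices of level at most }1\}=O(\Psi(t)).\tag{6}$$

*A recurrence for convex vertices.* Let $\mathcal K$ be a generic family of $n$ obstacles. Add a frame $\Phi$ that preserves genericity and avoids the vertices of $\mathcal K$. Fix a direction $c$ for $\mathcal K\cup\Phi$. For $0\le t\le n$, let
$$\nu_i(t)=\max\{N_i(\mathcal Y\cup\Phi,c):\ \mathcal Y\subseteq\mathcal K,\ |\mathcal Y|=t\}.$$
For $t\ge1$, take a maximizing $\mathcal Y$. Apply Lemma 6 to $\mathcal Y\cup\Phi$ and each $K\in\mathcal Y$, and sum the inequalities.

The terms $\beta_{j,i-e_j}$ count pairs $(p,K)$ in which $K$ is tight at $p$ in block $j$ and the reduced index is $i-e_j$. If $K$ is descending, then $p$ has index $i$. Each vertex of index $i$ occurs in at most $|i|$ such pairs, over all blocks together. If $K$ is not descending, then $p$ has index $i-e_j$, and it occurs in at most $h$ such pairs.

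A vertex that is exceptional for $K$ either has level one and lies in $K$, or is free and has $K$ tight. It is therefore exceptional for at most $h$ obstacles. By (6), $\sum_KR_K=O(\Psi(t))$. Altogether,
$$(t-|i|)\,\nu_i(t)\le t\,\nu_i(t-1)+h\sum_j\nu_{i-e_j}(t)+O(\Psi(t)).\tag{7}$$

*Solving the recurrence.* We show by induction on $k=|i|\le s$ that
$$\nu_i(t)=\begin{cases}O(\Psi(t))&\text{if }k<b,\\ O(\Psi(t)\ln(t+3))&\text{if }k=b.\end{cases}\tag{8}$$
For $t\le k$ there are $O(1)$ walls, so $\nu_i(t)=O(1)$. Since $k-1<b$, the sum in (7) is $O(\Psi(t))$ by induction, and it vanishes when $k=0$. For $t>k$, divide (7) by $(t-k)\binom tk=t\binom{t-1}k$ to obtain
$$\frac{\nu_i(t)}{\binom tk}\le\frac{\nu_i(t-1)}{\binom{t-1}k}+O\big(t^{\,b-k-1}\ln^{s'}(t+3)\big).$$
Summing over $t$ proves (8).

The case $k=b$ arises only if $s=b$, and then $s'=s-1$. So $\nu_i(n)=O(F(n))$ whenever $|i|\le s$. By (2) and (6), the same bound holds for every index. There are $O(1)$ indices, and (6) also bounds the free reflex vertices. Hence $\mathcal K\cup\Phi$ has $O(F(n))$ free vertices, and these include all free vertices of $\mathcal K$. ∎

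## 5 Answering the Synthesis Queries

So far the synthesizer has been an oracle. Theorem 4 also bounds the cost of implementing it. We count arithmetic operations and comparisons on real numbers.

**Theorem 5.** *Fix a read-once sketch. Given $m\ge2$ examples and an integer $r\ge0$, a deterministic algorithm finds a program that violates at most $r$ examples, or reports that none exists, using $O(m^2\Lambda(m,r))$ operations. In particular, $\mathcal O_{\rm syn}$ can be implemented with $O(m^{\lfloor h/2\rfloor+2}\log^sm)$ operations.*

*Proof.* By Lemma 2, we seek a point that lies in at most $r$ of $n=O(m)$ products. Appendix A.2 reduces this to the following problem: given a generic family $\Phi\cup\{K^1,\dots,K^n\}$, where $\Phi$ is a frame, find a point of level at most $r$ that lies in no frame obstacle. The set of such points is compact. If it is nonempty, its lexicographically least point is a vertex by Lemma 3.

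Let $\mathcal L_t$ list the vertices of $\Phi\cup\{K^1,\dots,K^t\}$ that have level at most $r$ and lie in no frame obstacle. Store each vertex as its set of walls. By Theorem 4, $|\mathcal L_t|=O(\Lambda(n,r))$. The list $\mathcal L_0$ has constant size.

To compute $\mathcal L_t$, generate candidates from each member of $\mathcal L_{t-1}$. In each block, either keep its walls or replace one of them by the wall of $K^t$, if $K^t$ has one there. This gives $O(1)$ candidates per member. Test each candidate for membership in $\mathcal L_t$ with $O(n)$ operations, and remove duplicates by sorting.

No vertex $p\in\mathcal L_t$ is missed. To see this, let $G$ be the set of points $a$ such that:

- $a$ lies in no frame obstacle and in at most $r$ of $K^1,\dots,K^{t-1}$;
- whenever an obstacle other than $K^t$ is tight at $p$ in some block, it is tight at $a$ in that block.

The set $G$ is compact and contains $p$. By Lemma 3, its lexicographically least point $p'$ is a vertex of the previous family, so $p'\in\mathcal L_{t-1}$. The walls of $p'$ include all walls of $p$ except those of $K^t$. Hence $p$ is a candidate generated from $p'$.

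There are $n$ rounds, each using $O(n\Lambda(n,r))$ operations. ∎

**Corollary 2 (Functions of Halfspaces).** *Fix $q,w\ge1$ and a set $\mathcal G$ of Boolean functions of $q$ bits. Consider the classifiers on $\mathbb R^w$ that apply a function from $\mathcal G$ to $q$ halfspaces. Given $m$ labeled points and $1\le r\le m$, these classifiers produce*
$$O\big(m^{\lfloor qw/2\rfloor}\,r^{\lceil qw/2\rceil}\log^{q\lfloor w/2\rfloor}(2m/r)\big)$$
*distinct labelings with at most $r$ mistakes. A classifier with no mistakes, if one exists, can be found with $\tilde O(m^{\lfloor qw/2\rfloor+2})$ operations.*

*Proof.* On a finite point set we may take the halfspaces to be open. After scaling, each has the form $a\cdot x+a_0>0$ with $a_0\in\{-1,0,1\}$. Fixing the $q$ constant terms and the function from $\mathcal G$ gives one of $O(1)$ read-once sketches, each with $q$ blocks of size $w$. Apply Theorems 2 and 5. ∎

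*Example 4.* Triangles can cut $\Theta(m^6)$ subsets from $m$ points in the plane. For every point set, only $O(m^3r^3\log^3(2m/r))$ of these subsets have size at most $r$, and the same bound holds for those within Hamming distance $r$ of any prescribed subset.

## 6 Related Work

**Synthesis & Learning.** DIGITS is due to Albarghouthi, D'Antoni and Drews [1]. Lemma 1 is the thresholded form of the query count in [9]. Hopkins et al. [12] use the same enumeration of labelings to reduce agnostic learning to realizable learning. Zhivotovskiy and Hanneke [16] bound the number of nearby labelings in terms of the star number. That number is already infinite for intervals and for halfplanes, so their bound gives no worst-case saving for the sketches of Example 1.

**Combinatorial Geometry.** Several special cases of Theorem 4 are known, and we do not improve their bounds.

- For $q=1$, the free set is a convex polyhedron. McMullen's theorem [14] gives $O(n^{\lfloor h/2\rfloor})$ vertices, and Clarkson and Shor [8] derived the corresponding case of Theorem 1 without logarithms.
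- When every block has size one, the obstacles are orthants. The bound then follows from the theorem of Boissonnat et al. [7] on unions of congruent axis-parallel cubes.
- Given hyperplanes $H$ in $\mathbb R^w$, the obstacles $H^+\times H^-$ and $H^-\times H^+$ leave free exactly the pairs of points in a common closed cell. This case corresponds to the sum of squares of cell complexities, which Aronov, Matoušek and Sharir [4] bounded by $O(n^w\log^{\lfloor w/2\rfloor-1}n)$.
- Confining the first point of such a pair to a flat of dimension $k$ gives the zone of that flat. Its complexity is $O(n^{\lfloor(w+k)/2\rfloor}\log n)$ [5], and $O(n^{w-1})$ for a hyperplane [10].

To our knowledge, the bound for arbitrary block sizes and unrelated halfspaces in the different blocks is new. General bounds for arrangements of convex polyhedra [3] give only $O(n^h)$ here.

Our proof borrows from these works. Counting vertices by descending edges, and choosing a function that puts a facet first, are McMullen's ideas. Averaging over a deleted object comes from the proofs of the zone theorems [5, 10]. Controlling such recurrences through level-one vertices appears in [7]. The new steps are Lemmas 5 and 6, which make these ideas work block by block on a nonconvex set. We do not determine whether the logarithmic factor in Theorem 4 is necessary in general.

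**Exact Training.** Khalife, Cheng and Basu [13] train a threshold network of fixed architecture, with $q$ first-layer gates on $\mathbb R^w$, in time $m^{qw}\,\mathrm{poly}(m)$ for a general convex loss. Corollary 2 halves the leading exponent for the narrower task of fitting Boolean labels exactly, and Theorem 5 extends this to a bounded number of mistakes. Alman, Patel and Servedio [2] study learning functions of halfspaces when the dimension grows, whereas our constants depend on the dimension.

## Appendix A. Deferred Proofs

### A.1 Random Sampling

*Proof of Lemma 4.* Keep each obstacle independently with probability $\pi=1/(r+2)$. A vertex of level at most $r$ becomes a free vertex of the sample if its at most $h$ tight obstacles are kept and the obstacles containing it are discarded. This has probability at least $\pi^h(1-\pi)^r\ge\pi^h/e$. The number of such vertices is therefore $O((r+2)^h\,\mathbb E F(X))$, where $X$ is binomial with mean $\mu=\pi n$.

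Put $Y=\max(1,(X+3)/(\mu+3))$. Since $\ln(\mu+3)\ge1$,
$$\ln(X+3)\le(1+\ln Y)\ln(\mu+3)\le Y\ln(\mu+3).$$
Hence $F(X)\le Y^{b+s}F(\mu)$. The $k$th factorial moment of $X$ is at most $\mu^k$, so $\mathbb EX^k=O((\mu+1)^k)$ for fixed $k$. It follows that $\mathbb EY^{b+s}=O(1)$, which gives the bound $O(\Lambda(n,r))$. ∎

### A.2 Degenerate Inputs

We complete the proof of Theorem 5 using a symbolic perturbation of the kind introduced by Emiris and Canny [11].

In each block, with coordinates $z_1,\dots,z_{h_j}$, add the frame of the simplex given by $z_k\ge-\omega$ for all $k$ and $\sum_kz_k\le\omega$. Number all halfspace factors $t=1,2,\dots$, including those of the frame. Write the $t$th as $\{\varphi_t>0\}$ or $\{\varphi_t\ge0\}$, and replace it by
$$\{\varphi_t+\theta_t+\gamma(1+tz_1+\dots+t^{h_j}z_{h_j})>0\}.$$
Here $\theta_t=\eta$ for a closed factor and $\theta_t=-\eta'$ for an open one. The positive parameters $1/\omega,\eta,\eta',\gamma$ are chosen in that order, each sufficiently small in terms of the data and the preceding parameters.

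**Genericity.** Consider the determinant of the linear parts of $h_j$ walls in block $j$, or of all coefficients of $h_j+1$ walls. As a polynomial in $\gamma$, its leading coefficient is a nonzero multiple of a Vandermonde determinant. It is therefore nonzero for small $\gamma>0$. Each block has at least $h_j+1$ walls, so the family is generic.

**Equivalence.** A point avoids a set of products exactly when it avoids one chosen halfspace factor of each. Each such choice gives a system of strict and weak linear inequalities, and there are finitely many of these systems. We claim that a system is solvable exactly when its perturbed version has a solution outside the perturbed frame obstacles.

A solution of the original system lies inside the simplices for large $\omega$. It satisfies the perturbed system once $\eta$ is smaller than its slack in the strict inequalities and $\gamma$ is small enough.

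Conversely, suppose the original system has no solution. Then neither does the perturbed system with $\eta'=\gamma=0$, since $\varphi_t\le-\eta$ implies $\varphi_t<0$. The perturbed inequalities are weak, and the frame confines their solutions to a fixed bounded set. By compactness, there is still no solution for small $\eta'$ and $\gamma$. This proves the claim.

**Cost.** The algorithm treats the four parameters symbolically. Each comparison is the sign of a polynomial of bounded degree in them, which is read from its dominant nonzero term in $O(1)$ operations. If the algorithm finds a vertex, choose an avoided factor for each obstacle that does not contain it. The corresponding original system is solvable. We solve it by maximizing a common slack, capped at $1$, in its strict inequalities. This is a linear program of fixed dimension and takes $O(n)$ operations [15]. Its solution violates at most $r$ examples. ∎
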